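# Error Propagation in On–Off Random Access: What Each Pass of Sequential OMP Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential orthogonal matching pursuit (SeqOMP) detects the active users of an on–off random access channel in one pass through the codebook. Power shaping improves it greatly at high signal-to-noise ratio (SNR), but a strong user that is missed then buries the weak users behind it. This leakage has previously been modeled by a free parameter. We determine its exact cost, and how much of that cost further passes recover. Suppose that $k=\lambda n$ of $n$ users are active on average, that $\lambda\to0$ slowly, and that $\mathsf{SNR}=\lambda^{-\tau}$. With $r$ passes, the largest number of active users per measurement that can be detected with a vanishing fraction of errors is
$$1-\exp\left(-r\int_0^{\tau/r}\frac{dv}{(1+\sqrt v)^2}\right).$$
The converse holds for all power profiles and all preset detection orders and thresholds. The measurement overhead therefore decays as $\tau^{-r}$. Two suitably timed visits per user come arbitrarily close to the performance of polynomially many. Exponential power shaping is strictly suboptimal for one pass, whatever leakage parameter it is designed for.

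## I. Introduction

In on–off random access, each user either sends its codeword or stays silent, and the receiver must identify the senders. Fletcher, Rangan and Goyal [1], [2] treated this as sparsity detection and introduced SeqOMP. The algorithm examines each user once and projects out the codewords it accepts. They showed that, with exponentially shaped powers, the number of measurements it needs keeps falling as the SNR grows.

They also identified a weakness. A missed user is never cancelled, and under power shaping it may be far stronger than the users that follow. Their remedy postulates a leakage fraction $\theta$ and designs the powers around it. The true leakage, however, is produced by the detector and depends on the powers being designed.

This suggests a question. *How many users can SeqOMP support when it must live with its own misses, and what does it gain by going back for them?* We give an exact asymptotic answer.

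- *A sharp threshold for every number of passes:* We prove matching necessary and sufficient conditions, optimized over powers, orders and thresholds. No model of the leakage is assumed.

- *Passes set the order of the high-SNR gain:* When $\lambda\to0$ slowly, the overhead with $r$ passes decays as the $r$th power of $1/\log\mathsf{SNR}$. With unlimited passes it decays exponentially in $\log\mathsf{SNR}$.

- *Two visits suffice:* The threshold for any number of passes is attained with at most $2n$ correlations.

- *No leakage fraction is correct:* Every profile proposed in [1] is geometric. In one pass, all geometric profiles are strictly suboptimal.

The leakage model of [1] comes from Agrawal *et al.* [3]. Molina, Sala-Álvarez and coauthors optimize energies for single and iterated cancellation by variational calculus, starting from a packet-error-rate model; see [4]. Caire, Müller and Tanaka [5] and Müller [6] optimize powers for iterative soft cancellation by linear programming. Choi [7] designs power layers for compressive random access under a Gaussian approximation. The closest rigorous analysis is that of Joseph and Barron [8], discussed in Section III. To our knowledge, no earlier work gives a converse over all power profiles for a given number of passes, or identifies the resulting tradeoff.

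Section II sets up the model and Section III reviews existing guarantees. Section IV states the results, and Sections V and VI evaluate them and compare them with capacity. Section VII concludes. All proofs are in the Appendix.

## II. On–Off Random Access Channel Model

### A. Problem Formulation

As in [1], the receiver observes
$$\mathbf y=\sum_{j=1}^n\mathbf a_jx_j+\mathbf w=\mathbf A\mathbf x+\mathbf w\in\mathbb C^m,$$
where the entries of $\mathbf A$ and $\mathbf w$ are i.i.d. $\mathcal{CN}(0,1/m)$. Users are active independently with probability $\lambda$. The active set is $I$, and $k=\lambda n$.

An inactive user has $x_j=0$. An active user has $|x_j|^2=p_j>0$ and an arbitrary fixed phase. The *power profile* $\{p_j\}$ is deterministic and obeys the budget
$$\lambda\sum_jp_j\le\mathsf{SNR}.$$

### B. Scaling and Error Criterion

Let $\ell=\log(1/\lambda)$, with natural logarithms. We assume throughout that, as $n\to\infty$,
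$$\ell\to\infty,\qquad \frac{\log\mathsf{SNR}}{\ell}\to\tau,\qquad\frac{\log k}{\ell}\to\kappa,\qquad\frac km\to\beta,\tag{1}$$
where $\tau,\beta\in(0,\infty)$ and $\kappa\in(0,\infty]$. We call $\beta$ the *load*. The case $\kappa=\infty$ allows $\lambda$ to vanish arbitrarily slowly. Note that $\ell\le\log n=O(\log k)$.

Leakage matters only when some errors are tolerated, as they are in the simulations of [1].

**Definition 1.** An estimate $\hat I$ achieves *almost reliable detection* if $\mathbf E|\hat I\,\triangle\,I|=o(k)$.

Equivalently, the average missed detection probability is $o(1)$ and the average false alarm probability is $o(\lambda)$.

## III. Performance with Current Analyses

With exponential shaping and a technical condition, [1] shows that SeqOMP makes no errors at all, with probability tending to one, if
$$m\ge k+(1+\delta)\,k\,\frac{\left(\sqrt{\log(n-k)}+\sqrt{\log k}\right)^2}{\log(1+\mathsf{SNR})}$$
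for some $\delta>0$. This guarantee avoids leakage by excluding every miss. It certifies no positive load when $\kappa=\infty$.

Joseph and Barron [8] allow a small fraction of errors. They show that repeated thresholding with exponential powers takes sparse superposition codes to capacity. Their SNR is fixed, which corresponds to $\tau=0$. The dynamic range is then bounded, so a vanishing fraction of misses leaks vanishing power. This is no longer true when $\tau>0$.

**Table I.** Conditions on the overhead $m/k-1$. Rows 2–4 use Definition 1.

| Detector | Overhead | Status |
|---|---|---|
| One pass, exponential profile | $(\sqrt{1+\kappa}+\sqrt\kappa)^2/\tau$ | Sufficient for exact detection [1] |
| One pass, any geometric profile | $\left(1+2\sqrt{\min(\tau,\kappa)}\right)/\tau$ | Necessary (Corollary 1) |
| $r$ passes, best profile | $1/(e^{r\phi(\tau/r)}-1)$, with $\phi$ from (2) | Sharp (Theorem 1) |
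| Polynomial-length schedule, best profile | $1/(e^\tau-1)$ | Sharp (Theorem 1) |

## IV. Multi-Pass Sequential Orthogonal Matching Pursuit

### A. Algorithm

**Algorithm 1.** Fix in advance a *schedule* of users $j_1,\dots,j_N$ and thresholds $\mu_1,\dots,\mu_N\in[0,1]$. Set $\hat I_0=\emptyset$. For $t=1,\dots,N$:

1. If $j_t\in\hat I_{t-1}$ or $|\hat I_{t-1}|=m$, keep the estimate and skip this step. Otherwise the step is a *test* of user $j_t$.
2. Let $\mathbf P_t$ project onto the orthogonal complement of $\{\mathbf a_j:j\in\hat I_{t-1}\}$, and let $\mathbf e_t=\mathbf P_t\mathbf y$.
3. Compute
$$\rho_t=\frac{|\mathbf e_t^*\mathbf a_{j_t}|^2}{\|\mathbf P_t\mathbf a_{j_t}\|^2\,\|\mathbf e_t\|^2}.$$
4. If $\rho_t>\mu_t$, *accept* the user by setting $\hat I_t=\hat I_{t-1}\cup\{j_t\}$. Otherwise keep the estimate.

The output is $\hat I=\hat I_N$.

A *pass* is a list of distinct users, and an *$r$-pass schedule* is a concatenation of $r$ passes. Passes may omit users and may use different orders. The algorithm of [1] is the case $j_t=t$ with a constant threshold.

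### B. Multi-Pass Performance

For $v\ge0$, define
$$\psi(v)=\left(1+\sqrt{\min(v,\kappa)}\right)^2,\qquad\phi(v)=\int_0^v\frac{ds}{\psi(s)},\qquad\beta_r=1-e^{-r\phi(\tau/r)}.\tag{2}$$

**Theorem 1.** *Assume (1) and fix an integer $r\ge1$.*

*(a) If $\beta<\beta_r$, then some power profile, $r$-pass schedule and thresholds achieve almost reliable detection. The schedule visits no user more than twice.*

*(b) For any power profile, $r$-pass schedule and thresholds with $\mathbf E|\hat I\setminus I|=o(k)$,*
$$|\hat I|/m\le\beta_r+o_P(1).$$
*In particular, almost reliable detection is impossible if $\beta>\beta_r$.*

*(c) For arbitrary schedules of length $n^{O(1)}$, part (b) holds with $\beta_\infty=1-e^{-\tau}$ in place of $\beta_r$.*

*Proof:* See the Appendix. ∎

The formula can be read informally as follows. Say that energy $e^{v\ell}$ has *level* $v$. To keep false alarms rare, the normalized correlation must be compared with $\sqrt\ell$. Suppose a user is tested $v$ levels above the point where the current pass is to end. Its miss probability must be below $e^{-v\ell}$, or leakage will stop the pass from getting there. A miss probability below $1/k$ is always enough. The mean correlation must therefore be $\sqrt{\psi(v)\ell}$.

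With $d$ dimensions remaining, accepting this user spends $\psi(v)/d$ levels and one dimension. A pass that descends $v$ levels thus reduces $\log d$ by $\phi(v)$. The $\tau$ available levels are best divided equally among the passes.

### C. Behavior at High SNR

For $v\le\kappa$,
$$\phi(v)=2\log(1+\sqrt v)-\frac{2\sqrt v}{1+\sqrt v}.$$
Hence, for $\kappa=\infty$,
$$\frac1{\beta_r}-1\sim\left(\frac{e^2r}{\tau}\right)^{r}\qquad(\tau\to\infty).\tag{3}$$
Each pass adds one to the order of decay. For finite $\kappa$, the threshold is the same as for $\kappa=\infty$ until $\tau=r\kappa$, that is, until the SNR is about $k^r$.

### D. Two Visits per User

As $r\to\infty$, $r\phi(\tau/r)$ increases to $\tau$. By parts (a) and (c), every load below $1-e^{-\tau}$ is attained with at most $2n$ correlations, and no polynomial number of correlations attains a load above it.

Two full passes also use $2n$ correlations, but reach only $\beta_2$. The better schedule divides the users into blocks of decreasing power and repeats each block before moving on. A missed user is then retried once its peers are cancelled and before it can harm weaker users.

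### E. Exponential and Robust Power Shaping

Call a profile *geometric* if $p_{j+1}/p_j$ does not depend on $j$. This includes the constant, exponential and robust profiles of [1], even when $\theta$ varies with $n$.

**Corollary 1.** *With one pass and a geometric profile, almost reliable detection requires*
$$\frac1\beta-1\ge\eta_0:=\frac{1+2\sqrt{\min(\tau,\kappa)}}{\tau}.$$

*Proof:* See Appendix E. ∎

We have $\psi(v)\le\eta_0\tau+v$ on $[0,\tau]$, with strict inequality near zero. Thus $\phi(\tau)>\log(1+1/\eta_0)$, which says that $1/\beta_1-1<\eta_0$. Geometric profiles are therefore always strictly suboptimal. For $\kappa=\infty$, their overhead is at least $2/\sqrt\tau$, against roughly $e^2/\tau$ for the profile (9) below.

## V. Numerical Evaluation

Table II evaluates the asymptotic formulas. It is not a finite-length simulation.

**Table II.** Limiting measurements per active user, $m/k$, for $\kappa=\infty$.

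| $\tau$ | Geometric, one pass | $r=1$ | $r=2$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|---|
| 1 | $\ge4.00$ | 3.12 | 2.61 | 2.28 | 1.58 |
| 4 | $\ge2.25$ | 1.73 | 1.44 | 1.27 | 1.02 |
| 16 | $\ge1.56$ | 1.25 | 1.10 | 1.03 | 1.00 |

## VI. Relations to MAC Capacity

The activity pattern carries $(1+o(1))k\ell$ nats, and coordinated transmission could carry $m\log(1+\mathsf{SNR})$. The best ratio of the two attainable with $r$ passes is therefore $\beta_r/\tau$. As $\tau\to0$,
$$\frac{\beta_r}{\tau}=1-\frac43\sqrt{\frac\tau r}+O(\tau),\qquad\frac{\beta_\infty}{\tau}=1-\frac\tau2+O(\tau^2).$$
A single pass thus approaches capacity in this limit, even with a growing number of active users. As the SNR rises, the leading loss comes from leakage. The dimensions spent on projection contribute only at the next order.

## VII. Conclusions

Error propagation in SeqOMP has an exact asymptotic price. It is set by how far the residual energy must fall before a missed user gets another chance. Power shaping alone cannot remove this price, but a prompt second visit can.

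The converse concerns Algorithm 1. It does not cover receivers that delete accepted users or that adapt their schedules and thresholds to the data.

## Appendix: Proof of Theorem 1

### A. Proof Outline

Appendix B lists standard facts. Appendix C shows that thresholds cannot be low and that a user stands out only when the residual is near its own level. Appendix D bounds the energy spent on a typical acceptance. The difficulty there is that a retested codeword depends on the past. Appendix E sums these costs to prove the converse, and Appendix F proves achievability.

We write "w.h.p." for "with probability tending to one." Define
$$d_t=m-|\hat I_{t-1}|,\qquad z_t=\frac{\sqrt m\,\mathbf e_t^*\mathbf a_{j_t}}{\|\mathbf e_t\|},\qquad R_t=\frac{\log\|\mathbf e_t\|^2}{\ell},\qquad u_j=\frac{\log(kp_j)}{\ell}.$$
Then $\rho_t=|z_t|^2/(m\|\mathbf P_t\mathbf a_{j_t}\|^2)$. An acceptance multiplies the residual energy by $1-\rho_t$, so at an acceptance
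$$R_t-R_{t+1}\ge\rho_t/\ell.\tag{4}$$
As in the analysis of OMP in [9], nesting of the projections gives
$$\mathbf P_t\mathbf e_s=\mathbf e_t,\qquad\mathbf e_s^*\mathbf e_t=\|\mathbf e_t\|^2\qquad(s\le t).\tag{5}$$

Let $f_0=R_1$, and let $f_i$ be the residual level at the end of pass $i$. The *run without $j$* uses the same $\mathbf y$ but always rejects $j$. It agrees with the true run until the true run accepts $j$.

### B. Standard Facts

**(F1)** Let $\mathbf g\sim\mathcal{CN}(0,I_d)$ and $0<s\le1$. Then
$$\Pr(\|\mathbf g\|^2\le sd)\le(es)^d,\qquad\Pr\left(\left|\|\mathbf g\|^2-d\right|>sd\right)\le2e^{-s^2d/4}.$$
The squared correlation coefficient of $\mathbf g$ with a fixed nonzero vector exceeds $\mu<1$ with probability $(1-\mu)^{d-1}$. Adding an independent vector to $\mathbf g$ cannot increase the probability of a centered ball [10].

**(F2)** Suppose complex linear functionals of $\mathbf g$ are revealed one at a time, each chosen from the earlier answers. The conditional law of $\mathbf g$ is circular Gaussian about its conditional mean, with covariance equal to the projection onto the common null space of the functionals. This follows by induction on the queries. It is the conditioning method familiar from message passing [11].

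**(F3)** For laws $P,Q$ and an event $\mathcal E$, data processing gives
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le D(P\|Q)+\log2.$$

**(F4)** For $0<s\le n$, an $n$-element set has at most $(en/s)^s$ subsets of size at most $s$.

### C. Preliminary Lemmas

In Appendices C–E, assume that $\mathbf E|\hat I\setminus I|=o(k)$. Fix $\alpha\in(0,1)$ and stop the run when $|\hat I_t|=\lfloor\alpha m\rfloor$. This cannot add false alarms, and it ensures $d_t\ge(1-\alpha)m$. The constant $\delta\in(0,1/100)$ is arbitrary and fixed.

When conditioning on $\mathbf x$, we assume $|I|\le2k$ and $\|\mathbf x\|^2\le\ell\,\mathsf{SNR}$. Both hold w.h.p.

Choose $\epsilon_n\to0$ such that w.h.p. there are at most $\epsilon_nk$ false alarms. Call a set $J$ *admissible* if $|J|\le\alpha m$ and $|J\setminus I|\le\epsilon_nk$. By (F4), the number of admissible sets is at most
$$2^{2k}\left(\frac{en}{\epsilon_nk}\right)^{\epsilon_nk}=e^{o(k\ell)}.$$
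A *history* is an admissible set together with the step at which each member is accepted. An $r$-pass schedule has at most $r^me^{o(k\ell)}=e^{o(k\ell)}$ histories.

Lemmas 1(a) and 2 hold for all schedules of polynomial length. The other statements assume $r$ passes.

**Lemma 1.** *(a) Let $U_t=1+\sum_{j\in I\setminus\hat I_{t-1}}p_j$. W.h.p., for all $t\le N+1$,*
$$\|\mathbf e_t\|^2\ge e^{-\delta\ell/2}U_t,\qquad-\delta\le R_t\le\tau+\delta.$$
*(b) All but $o_P(k)$ acceptances satisfy $m\|\mathbf P_t\mathbf a_{j_t}\|^2\le(1+\delta)d_t$.*

*Proof:* (a) Condition on $\mathbf x$ and fix an admissible $J$. Given the columns in $J$, the projection of $\mathbf y$ away from them is white Gaussian, with variance $(1+\sum_{j\in I\setminus J}p_j)/m$ per dimension. By (F1), the first inequality fails for $J$ with probability $e^{-\Omega(k\ell)}$. A union bound proves it, and $R_t\ge-\delta$ follows. The upper bound follows from $\mathbf E\|\mathbf y\|^2\le1+\mathsf{SNR}$.

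(b) For a fixed history, the values $m\|\mathbf P_t\mathbf a_{j_t}\|^2$ at its acceptances are independent squared norms of standard Gaussian vectors of dimensions $d_t$. For fixed $\eta>0$, the probability that at least $\eta k$ of them are too large is at most $2^me^{-\Omega(km)}$. Since $m/\ell\to\infty$, a union bound over histories applies. ∎

**Lemma 2.** *All but $o_P(k)$ active users satisfy $\mu_td_t\ge(1-\delta)\ell$ at each of their tests.*

*Proof:* Call a step before the stop *low* if $\mu_td_t<(1-\delta/2)\ell$. Let $W$ be the set of users scheduled at a low step.

Condition on $j$ being inactive. The run without $j$ is then independent of $\mathbf a_j$. Let $\mathcal L_j$ be the event that $j$ has a low step in that run. At the first such step, its correlation exceeds the threshold with probability $(1-\mu_t)^{d_t-1}\ge e^{-\ell}$, because $\mu_t=o(1)$. If this happens, the true run accepts $j$ then or earlier. Hence $\Pr(\mathcal L_j)\le e^\ell\Pr(j\in\hat I)$.

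If $j\notin\hat I$, the two runs coincide. Therefore
$$\mathbf E|W\setminus I|\le(1+e^\ell)\,\mathbf E|\hat I\setminus I|=o(n),$$
and so $|W|=o_P(n)$.

To transfer this bound to active users, round $d_t$ down to a power $\tilde d_t$ of $1+\delta/2$. Let $\tilde W$ be the set of users with a step before the stop at which $\mu_t\tilde d_t<(1-\delta)\ell$. Then $\tilde W\subseteq W$, and $\tilde W$ contains every user that violates the claim.

The monotone sequence $\tilde d_t$ has $O(1)$ possible values. Thus $\tilde W$ is determined by $O(1)$ times, and it belongs to a deterministic family of $n^{O(1)}$ sets. For each set $V$ in this family, Chernoff's bound gives
$$\Pr\left(|V\cap I|>2\lambda|V|+\sqrt k\right)\le e^{-\sqrt k}.$$
A union bound yields $|\tilde W\cap I|=o_P(k)$. ∎

**Lemma 3.** *All but $o_P(k)$ active users $j$ have the following properties.*

*(a) At every test of $j$ with $R_t>u_j+\delta$, we have $|z_t|^2<\ell/4$.*

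*(b) If $j$ is accepted at step $t$, then $R_t\ge u_j-\delta$.*

*Proof:* (a) Condition on $\mathbf x$. By Lemma 1, a violating test has $u_j\le a\le R_t-\delta/2$ for some $a$ in a fixed finite subset of $(\delta/2)\mathbb Z$. Fix such an $a$, a pass, and $\eta>0$. Put $W=\{j\in I:u_j\le a\}$. It suffices to show that w.h.p. this pass has fewer than $2\eta k$ tests of users in $W$ with $R_t\ge a+\delta/2$ and $|z_t|^2\ge\ell/4$.

We hide these users under artificial noise. Let $\tilde{\mathbf w}\sim\mathcal{CN}(0,e^{a\ell}I_m/m)$ be independent of everything else. Using the projections of the true run, set
$$\tilde{\mathbf y}=\mathbf y+\tilde{\mathbf w},\qquad\tilde z_t=\frac{\sqrt m\,\tilde{\mathbf y}^*\mathbf P_t\mathbf a_{j_t}}{\|\mathbf P_t\tilde{\mathbf y}\|}.$$
At the tests in question, w.h.p. $\|\tilde{\mathbf w}\|=o(\|\mathbf e_t\|)$ uniformly. Also,
$$\Pr\left(\sqrt m\,|\tilde{\mathbf w}^*\mathbf P_t\mathbf a_{j_t}|>\|\mathbf e_t\|\;\middle|\;\mathbf A,\mathbf w\right)\le\|\mathbf a_{j_t}\|^2e^{-\delta\ell/2}.$$
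So all but $o_P(k)$ of these tests have $|\tilde z_t|^2\ge\ell/5$.

Let $\mathcal E$ be the event that, for *some* history, the pass contains a set $T$ of $\lceil\eta k\rceil$ tests of users in $W$, all with $|\tilde z_t|^2\ge\ell/5$. Here the projections are those of the history, so $\mathcal E$ depends only on $(\mathbf A,\tilde{\mathbf y})$. Let $P$ be the law of this pair, and let $Q$ be its law when $\mathbf x_W$ is replaced by zero. Then
$$D(P\|Q)=\frac{m\|\mathbf x_W\|^2}{1+e^{a\ell}}\le2m.$$

Fix a history and $T$. Under $Q$, $\tilde{\mathbf y}$ is independent of the columns in $W$. For $t\in T$, the projection $\mathbf P_t$ involves no column tested at a step of $T$ from $t$ onward. Hence the $\tilde z_t$, $t\in T$, are i.i.d. $\mathcal{CN}(0,1)$. A union bound gives $Q(\mathcal E)\le e^{o(k\ell)-\eta k\ell/5}$. By (F3), $P(\mathcal E)=O(1/\ell)\to0$.

(b) At a violating acceptance, Lemma 1 gives $U_t\le e^{-\delta\ell/2}kp_j$. This acceptance reduces $\log U_t$ by at least $e^{\delta\ell/2}/k$. The total reduction is at most $\log(1+\|\mathbf x\|^2)=O(\ell)$, so there are $o(k)$ violations. ∎

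### D. Missed Detections and the Cost of an Acceptance

We simulate the run while revealing only linear functionals of $(\mathbf A,\mathbf w)$. Condition on $\mathbf x$, and reveal $\mathbf y$ and all inactive columns. An active user is *hidden* until its column is revealed.

At a test $t$ of a hidden user $j$, call the other hidden users not yet tested in this pass the *helpers*. Let $S_t$ be one plus their total power. Reveal $z_t$, and call the test *quiet* if
$$\text{(i) }\ p_j\le\delta S_t,\qquad\text{(ii) }\ \mu_td_t\ge(1-\delta)\ell,\qquad\text{(iii) }\ |z_t|\le(1-2\delta)\sqrt\ell.$$
At a quiet test, reject $j$ and leave it hidden. At any other test, reveal the column and apply the true rule.

Within a pass, $S_t+p_{j_t}$ equals the value of $S$ at the preceding test of a hidden user. By telescoping, (i) fails at most $\log(1+\|\mathbf x\|^2)/\log(1+\delta)=o(k)$ times per pass.

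Call a test in pass $i$ *fresh* if its user is hidden, (i) and (ii) hold, and $R_t\le f_{i-1}-\delta$. Freshness is known before $z_t$ is revealed.

**Lemma 4.** *W.h.p. the simulation coincides with the true run. For large $n$, at a fresh test the conditional law of $z_t$ is $\mathcal{CN}(M_t,V_t)$ with $1-\delta\le V_t\le1$.*

*Proof:* Consider a test of a hidden user $j$ that satisfies (i). Let $\mathbf v\ne0$ be orthogonal to every residual against which $j$ or a helper has already been tested. Consider the perturbation
$$\Delta\mathbf a_j=\mathbf v,\qquad\Delta\mathbf a_{j'}=-\frac{x_j\bar x_{j'}}{S_t}\mathbf v\ \text{ for helpers }j',\qquad\Delta\mathbf w=-\frac{x_j}{S_t}\mathbf v.$$
It changes nothing revealed so far, and its squared norm is $(1+p_j/S_t)\|\mathbf v\|^2$. By (F2), for any vector $\mathbf g$ determined by the past,
$$\operatorname{Var}\left(\sqrt m\,\mathbf g^*\mathbf a_j\mid\text{past}\right)\ge\frac{|\mathbf g^*\mathbf v|^2}{(1+\delta)\|\mathbf v\|^2}.\tag{6}$$

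By (5), every nonzero $\mathbf v\in\operatorname{range}(\mathbf P_t)\cap\mathbf e_t^\perp$ qualifies. On this space, of dimension $d_t-1$, the conditional covariance of $\sqrt m\,\mathbf a_j$ is thus at least $(1+\delta)^{-1}$ times the identity. By (F1),
$$m\|\mathbf P_t\mathbf a_j\|^2\ge(1-2\delta)d_t$$
except with probability $e^{-\Omega(m)}$. A quiet test then has $\rho_t\le(1-2\delta)\ell/d_t\le\mu_t$, so the true rule also rejects. A union bound proves the first claim.

For the second, let $s$ be the first step of the current pass. Put $\gamma=\|\mathbf e_t\|^2/\|\mathbf e_s\|^2\le e^{-\delta\ell}$ and $\mathbf v=\mathbf e_t-\gamma\mathbf e_s$. By (5), $\mathbf v$ is orthogonal to all residuals of earlier passes, and
$$\mathbf e_t^*\mathbf v=\|\mathbf v\|^2=(1-\gamma)\|\mathbf e_t\|^2.$$
Now (6) gives $V_t\ge(1-\gamma)/(1+\delta)\ge1-\delta$. Gaussianity and $V_t\le1$ follow from (F2). ∎

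We never need to compute $M_t$. If it is small too often, the resulting misses keep the residual from falling.

**Lemma 5.** *All but $o_P(k)$ acceptances $t$ are of active users and satisfy*
$$|R_t-u_{j_t}|\le\delta,\qquad d_t\rho_t\ge(1-\delta)\ell,\tag{7}$$
*and, if $t$ lies in pass $i$ and $R_t<f_{i-1}-2\delta$, also*
$$d_t\rho_t\ge(1-5\sqrt\delta)\,\psi(R_t-f_i)\,\ell.\tag{8}$$

*Proof:* *Step 1: Small means cause leakage.* Fix a pass $i$, a real $a$, and $0<v<\kappa$. Let $N(i,a,v)$ count the fresh tests in pass $i$ with
$$u_{j_t}\ge a,\qquad|M_t|\le(1-2\delta)(1+\sqrt v)\sqrt\ell.$$
At such a test, the disc in (iii) contains a unit disc lying within distance $(1-2\delta)\sqrt{v\ell}+2$ of $M_t$. By Lemma 4, for large $n$ the test is quiet with conditional probability at least
$$\exp\left(-\frac{\left((1-2\delta)\sqrt{v\ell}+2\right)^2}{1-\delta}\right)\ge e^{-v\ell}.$$

Fix $\eta>0$. Since $ke^{-v\ell}\to\infty$, comparison with independent Bernoulli trials shows that w.h.p., if $N(i,a,v)\ge\eta k$, then at least $\eta ke^{-v\ell}/2$ of these tests are quiet. Their users are still undetected at the end of the pass, and their total power is at least $(\eta/2)e^{(a-v)\ell}$. Lemma 1 then forces $f_i>a-v-\delta$. Thus
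$$N(i,a,v)\,\mathbf 1\{f_i\le a-v-\delta\}=o_P(k).$$

*Step 2: Exceptions.* Discard the users counted in the last display, for all passes and all $a,v\in\delta\mathbb Z\cap[-1,\tau+1]$ with $0<v<\kappa$. Also discard false alarms, the exceptions in Lemmas 1–3, and users for which (i) ever fails. Finally, discard users with a fresh test at which $|z_t-M_t|>\delta\sqrt\ell$; each fresh test has this property with probability at most $e^{-\delta^2\ell}$. In total, $o_P(k)$ users are discarded.

*Step 3: The remaining acceptances.* Let a remaining user $j$ be accepted at step $t$ of pass $i$. Its column was revealed at some test $t_0\le t$, where (iii) must have failed. So $|z_{t_0}|^2\ge\ell/4$, and Lemma 3 gives
$$u_j-\delta\le R_t\le R_{t_0}\le u_j+\delta.$$
Together with Lemma 2, this proves (7).

Suppose $R_t<f_{i-1}-2\delta$. Then $R_{t_0}<f_{i-1}$, so $t_0$ lies in pass $i$. Hence $t_0=t$ and the test is fresh.

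Put $g=\min(R_t-f_i,\kappa)$. Let $a$ and $v$ be $R_t-\delta$ and $g-3\delta$, each rounded down to $\delta\mathbb Z$. Then $u_j\ge a$, $v<\kappa$ and $f_i\le a-v-\delta$. With $v^+=\max(v,0)$, we obtain
$$|z_t|\ge(1-3\delta)\left(1+\sqrt{v^+}\right)\sqrt\ell.$$
For $v>0$ this follows from Step 2, and for $v\le0$ from the failure of (iii). Since $\sqrt g\le\sqrt{v^+}+2\sqrt\delta$, Lemma 1(b) yields
$$d_t\rho_t\ge\frac{(1-3\delta)^2}{(1+\delta)(1+2\sqrt\delta)^2}\,\psi(R_t-f_i)\,\ell,$$
which implies (8). ∎

### E. The Converse

*Proof of Theorem 1(b):* Take $\alpha\in(\beta_r,1)$. Summing over all acceptances gives
$$\sum_t\frac1{d_t}=-\log\left(1-\frac{|\hat I|}m\right)+o(1).$$
The exceptions in Lemma 5 contribute $o_P(1)$. By (4) and (7), the other acceptances in pass $i$ with $R_t\ge f_{i-1}-2\delta$ contribute at most $2\delta/(1-\delta)+O(1/m)\le3\delta$.

For each remaining acceptance, (4), (8) and the monotonicity of $\psi$ give
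$$\frac{1-5\sqrt\delta}{d_t}\le\frac{R_t-R_{t+1}}{\psi(R_t-f_i)}\le\int_{R_{t+1}}^{R_t}\frac{dR}{\psi(R-f_i)}.$$
Therefore
$$-\log\left(1-\frac{|\hat I|}m\right)\le\frac{\sum_{i=1}^r\phi(f_{i-1}-f_i)}{1-5\sqrt\delta}+3r\delta+o_P(1).$$

The function $\phi$ is increasing and concave, and w.h.p. $f_0-f_r\le\tau+2\delta$. So the sum on the right is at most $r\phi((\tau+2\delta)/r)$. Letting $\delta\downarrow0$ gives $|\hat I|/m\le\beta_r+o_P(1)$ for the stopped run. Since $\alpha>\beta_r$, w.h.p. the stop is never reached, and the bound holds for the original run. ∎

*Proof of Theorem 1(c):* Take $\alpha\in(\beta_\infty,1)$. Lemmas 1(a) and 2, with (4), give
$$\sum_t\frac1{d_t}\le\frac{\tau+2\delta}{1-\delta}+o_P(1).$$
Conclude as above. ∎

*Proof of Corollary 1:* Take $\alpha\in(\beta_1,1)$, so that w.h.p. the stop is not reached. All but $o_P(k)$ active users are accepted and satisfy Lemma 5.

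The levels $u_j$ are equally spaced. By (7) and Lemma 1, along a subsequence their empirical law tends to the uniform law on an interval $[b,b+\nu]\subseteq[0,\tau]$. Moreover, $f_1\le b+o_P(1)$ and $f_0\ge b+\nu-o_P(1)$. If $\nu=0$, then (4) and (7) give $\beta\le4\delta/(1-\delta)$ for every $\delta$, which is impossible.

Fix $0<a<a'<\nu$ and take $\delta$ small. There are $(a'-a)k/\nu+o_P(k)$ active users with levels in $[b+a,b+a']$. Apart from $o_P(k)$ exceptions, they are accepted while $R_t$ lies in a window of width $a'-a+2\delta$, and after the users with levels above $b+a'+2\delta$. At these acceptances,
$$d_t\le m-k+(a'+2\delta)k/\nu+o_P(k).$$
By (4) and (8),
$$\frac{(a'-a)(1-5\sqrt\delta)\,\psi(a-2\delta)}{\nu(1/\beta-1)+a'+2\delta}\le a'-a+2\delta.$$

Let $\delta\downarrow0$ and then $a'\downarrow a$ to get $1/\beta-1\ge(\psi(a)-a)/\nu$. Letting $a\uparrow\min(\nu,\kappa)$ gives the bound $(1+2\sqrt{\min(\nu,\kappa)})/\nu$. This is decreasing in $\nu$, and $\nu\le\tau$. ∎

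### F. Achievability

*1) Construction.* Let $\psi_\epsilon(v)=(1+3\epsilon+\sqrt{\min(v,\kappa)})^2$ and $\phi_\epsilon(v)=\int_0^vds/\psi_\epsilon(s)$. Since $\beta<\beta_r$, we can fix $\epsilon\in(0,1)$ and $\Delta>0$ such that
$$r\phi_\epsilon(\Delta)>-\log(1-\beta),\qquad r(\Delta+\epsilon^2)<\tau.$$
Put $D_j=m-\lambda j$, which is $\Theta(m)$ uniformly in $j$. For large $n$, there are unique $q_j\in\{0,\dots,r-1\}$ and $v_j\in[0,\Delta)$ with
$$\log(D_j/D_n)=q_j\phi_\epsilon(\Delta)+\phi_\epsilon(v_j).$$
With $F_q=q(\Delta+\epsilon^2)$, choose the powers
$$p_j=e^{u_j\ell}/k,\qquad u_j=F_{q_j}+\epsilon^2+v_j.\tag{9}$$
They decrease in $j$, and they meet the budget because $u_j<F_r<\tau$.

Let $B_q=\{j:q_j=q\}$, listed in increasing order. Use the $r$ passes
$$(B_{r-1}),\ (B_{r-1},B_{r-2}),\ \dots,\ (B_1,B_0).$$
Thus every block except $B_0$ is swept twice in succession. With $h_t=\max_{s\le t}j_s$, use the thresholds $\mu_t=(1+\epsilon)^2\ell/D_{h_t}$.

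*2) Interference from unvisited users.* Write $[h]=\{1,\dots,h\}$. By Kolmogorov's inequality, w.h.p.
$$\max_h\big||I\cap[h]|-\lambda h\big|\le k^{2/3}.$$
Condition on such an $\mathbf x$. Put $\sigma_h^2=1+\sum_{j>h}|x_j|^2$ and $\zeta=e^{-\epsilon^2\ell}$. We need three estimates, each uniform in its indices.

First,
$$\frac{D_jp_j}{p_j+\sigma_j^2}\ge(1-o(1))\,\psi_\epsilon(v_j)\,\ell.\tag{10}$$
Summation by parts gives $\sigma_j^2\le1+2k^{2/3}p_j+\lambda\sum_{j'>j}p_{j'}$. The quantities $1$ and $k^{2/3}p_j$ are $o(kp_j/\ell)$. So is the contribution of the terms with $u_j-u_{j'}>\ell^{-1/2}$. Any other $j'>j$ lies in the block of $j$ and satisfies
$$u_j-u_{j'}\ge\psi_\epsilon(v_{j'})\log\frac{D_j}{D_{j'}}\ge(1-o(1))\,\psi_\epsilon(v_j)\frac{\lambda(j'-j)}{D_j}.$$
Summing the resulting geometric series proves (10).

Second, if $q\ge1$, $j\in B_q$ and $h=\max B_q$, then $\sigma_h^2\le3e^{F_q\ell}$. Hence, for a constant $c>0$,
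$$\frac{D_hp_j}{p_j+\sigma_h^2}\ge c\min(k,1/\zeta)=\omega(\ell).\tag{11}$$

Third, for every $h\in B_q$,
$$\sigma_h^2\ge c\sqrt\zeta\,e^{F_q\ell}.\tag{12}$$
This is immediate for $q=0$. For $q\ge1$, the block $B_{q-1}$ contains $\Theta(k)$ active users of level at least $F_q-\epsilon^2/2$.

*3) Clean tests.* At step $t$, write $j=j_t$ and $h=h_t$, and define
$$I_t=(I\cap[h])\setminus\{j\},\qquad\mathbf Z_t=\mathbf a_jx_j+\mathbf w+\sum_{j'>h}\mathbf a_{j'}x_{j'},\qquad s_t^2=|x_j|^2+\sigma_h^2.$$
Call a test *clean* if
$$|\hat I_{t-1}\triangle I_t|\le\zeta k,\qquad\sum_{j'\in I_t\setminus\hat I_{t-1}}p_{j'}\le\zeta\sigma_h^2.$$

Let $\mathbf P_J$ project away from the columns in $J$. Let $\mathcal G$ be the event that $\|\mathbf A_I\|\le3$ and that
$$\left|\frac{m\|\mathbf P_J\mathbf a_j\|^2}{D_h}-1\right|\le\xi_n,\qquad m\|\mathbf P_J\mathbf Z_t\|^2\ge(1-\xi_n)D_hs_t^2\tag{13}$$
for all $t$ and all $J\subseteq[h]\setminus\{j\}$ with $|J\triangle I_t|\le\zeta k$.

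By (F4), there are $e^{o(k)}$ such pairs $(t,J)$. In each, $\mathbf a_j$ and $\mathbf Z_t$ are independent of $\mathbf A_J$, and $m-|J|=(1+o(1))D_h$. Also, the largest singular value $\|\mathbf A_I\|$ tends in probability to $1+\sqrt\beta<2$. So (F1) gives $\Pr(\mathcal G)\to1$ if $\xi_n\to0$ slowly enough.

*4) Error probabilities at clean tests.* Fix $t$, and condition on $\mathbf y$ and the columns in $[h]\setminus\{j\}$. This determines $\mathbf Z_t$ and the run without $j$ up to step $t$. The conditional law of $\mathbf a_j$ is
$$\mathcal{CN}\left(\frac{\bar x_j\mathbf Z_t}{s_t^2},\ \frac{\sigma_h^2}{ms_t^2}I_m\right).$$

Consider the event that, in the run without $j$, step $t$ is clean, $\|\mathbf A_{I_t}\|\le3$, and the second bound in (13) holds for $J=\hat I_{t-1}$. This event is determined by the conditioning. On it, $\mathbf e_t=\mathbf P_t(\mathbf Z_t+\mathbf L)$, where the signal $\mathbf L$ of the missed users satisfies
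$$\|\mathbf L\|\le3\sqrt\zeta\,\sigma_h=o(\|\mathbf P_t\mathbf Z_t\|).$$
Thus $z_t$ is conditionally Gaussian with variance at most one. Its mean $M$ is zero if $j$ is inactive. If $j$ is active,
$$|M|^2=\frac{mp_j|\mathbf e_t^*\mathbf Z_t|^2}{s_t^4\|\mathbf e_t\|^2}\ge(1-o(1))\frac{D_hp_j}{s_t^2}.$$

If $\mathcal G$ holds and $t$ is a clean test of the true run, then the two runs agree so far and the event just described occurs. By (13), the test compares $|z_t|$ with $(1+\epsilon+o(1))\sqrt\ell$. Now use $\Pr(|z_t-M|\ge s)\le e^{-s^2}$ with (10) and (11). For large $n$,
$$\Pr(\mathcal G,\ t\text{ is a clean test with a wrong decision})\le\begin{cases}\lambda e^{-2\epsilon\ell},&j\text{ inactive},\\ \zeta^3e^{-\min(v_j,\kappa)\ell},&j\text{ active, first visit},\\ e^{-\omega(\ell)},&j\text{ active, second visit}.\end{cases}$$

*5) All tests are clean.* Count only errors made at clean tests on $\mathcal G$. The last display has four consequences.

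- The expected number of errors is $o(\zeta k)$.
- The expected number of first-visit misses with $v_j>\kappa$ tends to zero.
- The other first-visit misses in $B_q$ have expected total power at most $2\zeta^2e^{F_q\ell}$.
- Second-visit misses have expected total power $o(\zeta)$.

By Markov's inequality and (12), the following statements hold together w.h.p. There are at most $\zeta k$ such errors. The first-visit misses in each $B_q$ have total power at most $\zeta\sigma_h^2/2$, for every $h\in B_q$. The second-visit misses have total power at most $\zeta/2$.

Work on this event and on $\mathcal G$. Suppose that all tests before a test $t$ are clean, and let $h_t\in B_q$. Every member of $\hat I_{t-1}\triangle I_t$ was decided wrongly at an earlier test. Every member of $I_t\setminus\hat I_{t-1}$ is either a first-visit miss in $B_q$ or a second-visit miss, since earlier blocks have been swept twice. Hence test $t$ is clean.

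By induction all tests are clean, so w.h.p. $|\hat I\triangle I|\le\zeta k$. Since always $|\hat I\triangle I|\le m+|I|$, the Cauchy–Schwarz inequality gives $\mathbf E|\hat I\triangle I|=o(k)$. This proves Theorem 1(a). ∎
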